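# Compatibility of the conditional distributions in two-sided composite likelihoods for Gaussian processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-sided composite likelihood multiplies the conditional densities of the observations of a Gaussian process given their nearest neighbors. We ask whether these densities are compatible, that is, whether they are the full conditionals of some joint distribution. The design is a regular grid of mesh $1/n$.

First, we consider dimension one, any fixed number $K$ of neighbors on each side, and a smoothness parameter $0<s<3/2$. For large $n$, compatibility holds if $s<1$. If $s>1$, it fails and the associated Gibbs sampler diverges. The answer is given by the sign of a constant that Bachoc and Lagnoux assumed to be non-zero, and we prove their assumption.

Second, we consider Matérn processes with parameter $\nu$ in dimension $d$, with balls of radius $K$ grid steps as neighborhoods. Let $\beta=\nu+d/2$. On the infinite grid, every radius gives compatibility if $\beta\le1$. If $\beta\ge2$ is an integer, a radius of order $\log n$ suffices, and for $d=1$ we locate the threshold up to a bounded error. For every other $\beta$, compatibility fails for all $K$ between a constant and a small multiple of $n$, and holds beyond a large multiple of $n$. This last failure already occurs in the unit cube when $\nu<1$ or the correlation range is short enough.

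**Keywords:** Gaussian process, composite likelihood, pseudo-likelihood, compatible conditional distributions, Gibbs sampler, Matérn covariance, fixed-domain asymptotics.

## 1 Introduction

Exact computations with a Gaussian process have a cost that is cubic in the number of observations. A standard remedy is to condition each observation on a few nearby ones only. The usual justification is the screening effect: on a fine grid, distant observations add little to the prediction [18]. The resulting local conditional distributions serve both to estimate covariance parameters [2, 9, 20] and to simulate the process [6, 11].

Bachoc and Lagnoux [2] study the estimator that maximizes the product of these conditional densities, with $K$ neighbors on the left and $L$ on the right. Their process is one-dimensional, with a correlation function behaving like $1-|t|^s$ at the origin. For $s<1/2$, their limit theorems involve the square of a constant, denoted here by $\kappa_{K,L}$. They assume that it is non-zero [2, Condition 3.2], prove this for one-sided neighborhoods, and leave the two-sided case open.

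When $L=0$, the product is the likelihood of a genuine process, given its first values [5, 20]. When $K=L$, it has the form of Besag's pseudo-likelihood [4]. *Is it the pseudo-likelihood of any process?* If so, the local conditional distributions define a Markov model, from which the Gibbs sampler with a moving neighborhood simulates. If not, they still give unbiased estimating equations, but there is no such model.

Compatibility of conditional distributions is a classical subject [1, 3]. In the Gaussian case, it reduces to the positive definiteness of a matrix. The closest earlier work is in geostatistics, where the moving-neighborhood Gibbs sampler has been observed to diverge [6, 11]. Valid Markov approximations are usually built by other means [12, 15]. For one-sided conditioning, polylogarithmic neighborhoods are known to be accurate under suitable assumptions [10]. We know of no result that decides, from the smoothness and the size of the neighborhood, whether the two-sided conditional distributions are compatible.

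First, we answer the question in the setting of [2], where $K$ is fixed and $0<s<3/2$. We show that $\kappa_{K,L}$ has the sign of $1-s$ for all $K,L\ge1$, which proves [2, Condition 3.2]. This sign is invisible in the distribution of the estimator, but it decides compatibility for large $n$. For $s<1$, a Markov model exists, although its variance tends to zero. For $s>1$, there is none, and the Gibbs sampler diverges exponentially fast.

Second, we let the radius $K$ grow, for Matérn processes in any dimension. We obtain the three regimes described in the abstract. For example, take the exponential covariance function on the infinite grid. Two neighbors suffice on the line, and a radius of order $\log n$ suffices in dimension three. In the plane, every radius between a constant and a small multiple of $n$ fails.

For fixed $K$, our proof relates $\kappa_{K,L}$ to the prediction coefficients of fractional Gaussian noise. For growing $K$, it views the Kriging weights as a weighted polynomial approximation of the reciprocal spectral density. The spherical means of the scaling limit of this approximation are then computed by a Hankel transform.

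Section 2 defines compatibility. Section 3 treats a fixed number of neighbors and Section 4 an increasing number. Section 5 lists some remaining questions. The proofs are in the appendix.

## 2 The context and notation

Let $Y$ be a centered stationary Gaussian process on $\mathbb R^d$ with covariance function $\sigma^2k(\alpha|t|)$, where $k(0)=1$. We assume that its covariance matrices at distinct points are invertible. We write $y_i=Y(i/n)$ for $i\in\mathbb Z^d$, and we assume that $h=\alpha/n\le1$.

For an integer $K\ge1$, the distribution of $y_i$ given $(y_{i+j})_{0<|j|\le K}$ is
$$\mathcal N\Big(\sum_{0<|j|\le K}\lambda_jy_{i+j},\ \sigma^2v\Big),\tag{1}$$
where $\lambda_j=\lambda_{-j}$. Set $a_0=1$, $a_j=-\lambda_j$ for $0<|j|\le K$, and $a_j=0$ otherwise. The weights are characterized by
$$\sum_ja_jk(h|i-j|)=v\,\mathbf 1_{i=0},\qquad|i|\le K.\tag{2}$$
The composite likelihood for data in $[0,1]^d$ is the product of the densities (1) over $I_n=\{K+1,\dots,n-K\}^d$.

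**Definition 2.1.** *The distributions (1) are* compatible *on a finite set $I\subset\mathbb Z^d$ if, for any fixed values outside $I$, there is a positive continuous probability density on $\mathbb R^I$ under which (1) is the distribution of $y_i$ given all the other coordinates, for each $i\in I$. They are compatible on $\mathbb Z^d$ if they are compatible on every finite set.*

On a long interval, the existence of such a density forces symmetric weights. Hence nothing is lost by taking $K=L$ in dimension one.

Let $p(\omega)=\sum_ja_j\cos(j\cdot\omega)$ and $Q_I=(a_{i-j})_{i,j\in I}$. With $\mathbb T=[-\pi,\pi]^d$, we have
$$x^*Q_Ix=(2\pi)^{-d}\int_{\mathbb T}p(\omega)\Big|\sum_{j\in I}x_je^{-\mathrm ij\cdot\omega}\Big|^2d\omega.\tag{3}$$
We call the distributions (1) *explosive* on $I$ if $Q_I$ has a negative eigenvalue. The Gibbs sampler on $I$ visits the sites in a fixed cyclic order and redraws each value from (1), the values outside $I$ being frozen.

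**Proposition 2.2.**

*(i) Compatibility on $I$ holds if and only if $Q_I$ is positive definite. Compatibility on $\mathbb Z^d$ holds if and only if $p\ge0$.*

*(ii) In the explosive case, from any starting point, the norm of the state of the Gibbs sampler almost surely tends to infinity exponentially fast.*

These facts are essentially classical. The first goes back to [3], and the second rests on the link between the Gibbs sampler and the Gauss–Seidel method [7].

## 3 Fixed number of neighbors

### 3.1 Main assumption and a sign property

In this section, $d=1$ and $k$ satisfies the following condition.

**Condition 3.1.** *For some $0<s<3/2$, we have $k(t)=1-t^s+o(t^s)$ as $t\downarrow0$.*

For $K,L\ge1$, let $b$ be the inverse of the positive definite matrix $B=(i^s+j^s-|i-j|^s)_{1\le i,j\le K+L}$. The constant of [2] is
$$\kappa_{K,L}=\sum_{j=1}^{K+L}b_{K,j}\,j^s.$$

**Proposition 3.2.** *For all $K,L\ge1$, the number $\kappa_{K,L}$ is positive if $0<s<1$, zero if $s=1$, and negative if $1<s<3/2$.*

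In particular, [2, Condition 3.2] holds for all two-sided neighborhoods.

### 3.2 Main result

**Theorem 3.3.** *Assume Condition 3.1, and fix $K\ge1$ and $\alpha>0$. The following statements hold for $n$ large enough.*

*(i) If $s<1$, the distributions (1) are compatible on $\mathbb Z$. They are the full conditionals of the stationary Gaussian sequence with spectral density $\sigma^2v/(2\pi p)$. The variance of this sequence is of exact order $n^{-s/2}$.*

*(ii) If $s>1$, they are explosive on $I_n$.*

*(iii) If $k(t)=1-t+\tau t^2+o(t^2)$, they are compatible on $I_n$ when $2\tau\alpha^2>-\pi^2$, and explosive on $I_n$ when $2\tau\alpha^2<-\pi^2$.*

Thus, for $s\ne1$, a fixed neighborhood never yields a faithful Markov model: either its variance collapses or it does not exist. The link with Proposition 3.2 is the expansion
$$1-\sum_j\lambda_j=v\,(\kappa_{K,K}+o(1)).\tag{4}$$
For $s>1$, the Kriging weights sum to slightly more than one, and the Gibbs sampler amplifies this excess.

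## 4 Increasing number of neighbors

We now let $d$ be arbitrary and let $k$ be the Matérn correlation function with parameter $\nu>0$ [17]. Its spectral density is proportional to $(1+|\xi|^2)^{-\beta}$, where $\beta=\nu+d/2$.

For an integer $\beta\ge2$, the Euler–Frobenius Laurent polynomial $E_0$ is defined by
$$E_0(e^{\mathrm i\omega})=(2\sin(\omega/2))^{2\beta}\sum_{l\in\mathbb Z}(\omega+2\pi l)^{-2\beta}.$$
It has $2\beta-2$ zeros, all simple and negative, and $\beta-1$ of them lie in $(-1,0)$ [22]. Among the latter, let $-\zeta$ be the one of largest modulus.

**Theorem 4.1.** *There are positive constants $c,C,K_0$, depending only on $\nu$ and $d$, such that the following holds for all $h\le1$ and $K\ge1$.*

*(i) If $\beta\le1$, that is, $d=1$ and $\nu\le1/2$, the distributions (1) are compatible on $\mathbb Z$.*

*(ii) If $\beta\ge2$ is an integer, they are compatible on $\mathbb Z^d$ when $K\ge C\log(2/h)$. If moreover $d=1$, set*
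$$K^*=\frac{\beta\log(1/h)}{\log(1/\zeta)}.$$
*Then they are compatible on $\mathbb Z$ when $K\ge K^*+C$, and not compatible on $\mathbb Z$ when $K\le K^*-C$.*

*(iii) If $\beta>1$ is not an integer, they are compatible on $\mathbb Z^d$ when $K\ge C/h$, and not compatible on $\mathbb Z^d$ when $K_0\le K\le c/h$.*

For $d=1$ and $\nu=3/2$, we have $\zeta=2-\sqrt3$ and $K^*\approx1.52\log(1/h)$. In case (iii), the threshold corresponds to a physical radius $K/n$ of the order of the correlation range $1/\alpha$, however fine the grid.

The Matérn process is Markov when $\beta$ is an integer [12], but this property does not decide compatibility. The processes with $\nu<1/2$ in (i) are not Markov. The Markov processes in (ii) need unbounded neighborhoods when $d=1$.

The next theorem shows that the failure in (iii) occurs within the fixed domain.

**Theorem 4.2.** *Assume that $\beta>1$ is not an integer. There is a finite $\alpha_0(\nu,d)$, equal to zero if $\nu<1$, with the following property. For each $\alpha>\alpha_0$, there are $K_0,c>0$ such that the distributions (1) are explosive on $I_n$ whenever $K_0\le K\le cn$.*

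A restriction on $\alpha$ cannot be avoided in general, and the critical value can be explicit.

**Proposition 4.3.** *Let $d=1$ and $1<\nu<3/2$, fix $\alpha$, and let $K\to\infty$ with $K/n\to0$. For $n$ large enough, the distributions (1) are compatible on $I_n$ if $\alpha<\pi\sqrt{2\nu-2}$, and explosive on $I_n$ if $\alpha>\pi\sqrt{2\nu-2}$.*

By Rice's formula, this is the value of $\alpha$ for which $Y$ has on average exactly one zero in $[0,1]$.

**Remark 4.4.** *The restriction $K\ge K_0$ is also needed. For $d=2$ and $K=1$, the four weights equal $k(h)/(1+2k(\sqrt2h)+k(2h))$. For small $h$, their sum is below one if $2^{1+\nu}+4^\nu<4$, for instance if $\nu\le0.3$. Four neighbors then give compatibility, and enlarging the neighborhood destroys it.*

## 5 Concluding remarks

The two-sided conditional distributions used in composite likelihood need not define a model. For Matérn processes on a grid with non-integer $\beta>1$, large neighborhoods repair this only when they reach a macroscopic size.

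Three questions are left open. We have no lower bound on the radius for integer $\beta$ when $d\ge2$. We have not classified the radii $K<K_0$ outside the setting of Section 3. Finally, we have not treated irregular designs.

## A Proofs

The letters $c$ and $C$ denote positive constants whose values may change. From Section A.5 on, they do not depend on $K$, $h$ or $\alpha$. We write $x\asymp y$ for $cy\le x\le Cy$.

### A.1 Proof of Proposition 2.2

(i) Consider the function $\exp(-x^\top Q_Ix/(2\sigma^2v)+\theta^\top x)$, where $\theta$ is determined by the values outside $I$. A density has the conditionals (1) exactly when its ratio to this function depends on no coordinate. The function is integrable if and only if $Q_I$ is positive definite. If $p\ge0$, every $Q_I$ is positive definite by (3). The converse follows from (3) with translated Fejér kernels.

(ii) Write $Q=Q_I$, and let $Q_-$ be its lower triangular part, including the diagonal. One sweep is $X_{t+1}=\Phi X_t+\eta_t$, where $\Phi=\mathrm{Id}-Q_-^{-1}Q$ and the $\eta_t$ are i.i.d. non-degenerate Gaussian vectors. Since $Q_-+Q_-^\top-Q=\mathrm{Id}$,
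$$x^\top Qx-(\Phi x)^\top Q\,\Phi x=|Q_-^{-1}Qx|^2\ge c\,|x^\top Qx|.$$
If $x^\top Qx<0$, it follows that $\Phi^tx$ grows exponentially. So $\Phi$ has an eigenvalue $z$ with $|z|>1$. For an associated left eigenvector $u$, the sequence $z^{-t}u^\top X_t$ converges almost surely, and its limit has no atom. ∎

### A.2 Proof of Proposition 3.2

Let $m=K+L$, let $w_i=\sum_jb_{i,j}j^s$ for $1\le i\le m$, and let $w_0=1-\sum_{i\ge1}w_i$. The equations $\sum_jB_{i,j}w_j=i^s$ say exactly that
$$i\mapsto\sum_{j=0}^mw_j|i-j|^s\ \text{ is constant on }\{0,\dots,m\}.\tag{5}$$
Thus $w$ is the only vector with sum one that satisfies (5). In particular, $w_0=w_m$.

Let $\rho_j=(|j+1|^s-2|j|^s+|j-1|^s)/2$ be the correlation sequence of fractional Gaussian noise. Define its prediction coefficients $\phi_j$ by
$$\sum_{j=1}^{m-1}\phi_j\rho_{i-j}=\rho_i,\qquad1\le i\le m-1.\tag{6}$$
Second differences in (5) give $\sum_jw_j\rho_{i-j}=0$ for $1\le i\le m-1$. Hence $w_j=-w_0(\phi_j+\phi_{m-j})$ for $0<j<m$. Summing gives $2w_0(1-\sum_j\phi_j)=1$, and so
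$$\kappa_{K,L}=w_K=-\frac{\phi_K+\phi_L}{2(1-\sum_j\phi_j)}.\tag{7}$$

If $s=1$, then $\phi=0$. If $s<1$, then $\rho_j<0$ for $j\neq0$. As in [2, Lemma A.5], we use the fact that a positive definite matrix with non-positive off-diagonal entries has an entrywise non-negative inverse [8, Theorem 2.5.3]. It gives $\phi_j<0$ for all $j$, and so $\kappa_{K,L}>0$.

Let now $1<s<3/2$. It suffices to prove that all the $\phi_j$ are positive. Indeed, $\rho_j$ is strictly decreasing in $|j|$, so summing (6) over $i$ then gives $\sum_j\phi_j<1$. This positivity was conjectured in [14] for all Hurst indices above $1/2$. We need only the indices below $3/4$, and we include a proof for them.

*Step 1: log-convexity.* Let $D_j=\rho_{j-1}-\rho_j$ for $j\ge1$. Let $Z$ be a sum of three independent uniform variables on $[0,1]$, and let $c_s=s(s-1)(2-s)/2$. Then
$$D_1=2-2^{s-1}>0.58,\qquad D_j=c_s\,\mathbb E[(j-2+Z)^{s-3}]\quad(j\ge2).$$
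By the Cauchy–Schwarz inequality, $D_j^2<D_{j-1}D_{j+1}$ for $j\ge3$.

For $j=2$, note that $\mathbb E[Z^{-1}]=(9\log3-12\log2)/2$ and $\mathbb E[Z^{-2}]=6\log2-3\log3$ are both below $0.864$. Convexity in the exponent gives $D_2^2\le3c_s^2/4$, and Jensen's inequality gives $D_3\ge c_s(5/2)^{s-3}$. Thus
$$D_2^2/D_3\le\tfrac38\psi(s),\qquad\psi(s)=s(s-1)(2-s)(5/2)^{3-s}.$$
We have $\psi(3/2)<1.483$, $|(\log\psi)'(3/2)|<1/4$, and $(\log\psi)''\le-8$ on $(1,2)$. Therefore $\psi\le1.483\,e^{1/256}<3/2$, and $D_2^2/D_3<9/16<D_1$.

It follows that $\theta_j=D_{j+1}/D_j$ is strictly increasing in $j\ge1$, and it is less than one. Since $\rho_{j-1}/D_j=\sum_{l\ge0}D_{j+l}/D_j$, the ratio $\rho_j/\rho_{j-1}$ is also strictly increasing.

*Step 2: a continuity argument.* Replace $\rho_0=1$ by $1+t$, with $t\ge0$. This only increases $D_1$, so the conclusions of Step 1 persist. The solution of (6) is continuous in $t$. It is positive for large $t$, since $t\phi_j\to\rho_j$.

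Suppose that it is not positive at $t=0$. Then, for some $t$, all the $\phi_j$ are non-negative and some $\phi_l$ vanishes. They are not all zero, so $m\ge3$. Subtracting consecutive equations in (6) gives
$$D_{i+1}=\sum_{j\le i}\phi_jD_{i+1-j}-\sum_{j>i}\phi_jD_{j-i},\qquad1\le i\le m-2.\tag{8}$$
Each possible value of $l$ leads to a contradiction.

- If $l=1$, then (8) gives $D_2\le0$.
- If $l=m-1$, then $\rho_l=\sum_{j<l}\phi_j\rho_{l-j}<(\rho_l/\rho_{l-1})\sum_{j<l}\phi_j\rho_{l-1-j}=\rho_l$.
- If $1<l<m-1$, then (8) at $i=l-1$ and $i=l$ gives
$$0=\sum_{j<l}\phi_j(\theta_l-\theta_{l-j})D_{l-j}+\sum_{j>l}\phi_j(1-\theta_l\theta_{j-l})D_{j-l}>0.\qquad∎$$

### A.3 Proof of Theorem 4.1(i)

We show that $\lambda_j\ge0$ and $p(0)>0$, which implies $p>0$. The non-negativity of Kriging weights for completely monotone covariance functions on the line goes back to Matheron [13].

For $\nu<1/2$, we have $k(t)=c\int_1^\infty e^{-ut}(u^2-1)^{-\nu-1/2}du$. For $\nu=1/2$, we have $k(t)=e^{-t}$. Moreover,
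$$\sum_je^{-uh|j|}e^{\mathrm ij\omega}=\frac{\sinh uh}{\cosh uh-\cos\omega}.$$
Hence $f_1(\omega)=\sum_jk(h|j|)e^{\mathrm ij\omega}$ is a Stieltjes function of $x=1-\cos\omega$. Its reciprocal is then a complete Bernstein function [16, Theorem 7.3], that is,
$$1/f_1=c_0+c_1x+\int_{(0,\infty)}\frac{x}{x+t}\,\mu(dt),\qquad c_0,c_1,\mu\ge0.$$
Each term has non-positive Fourier coefficients at non-zero lags. So the Fourier coefficients $g_j$ of the smooth function $1/f_1$ satisfy $g_j\le0$ for $j\ne0$, and $\sum_jg_j>0$.

Let $u_j$ be the Fourier coefficients of $pf_1/v-1$. They are summable, they vanish for $|j|\le K$ by (2), and $g*u=a/v-g$. If $u$ had a negative minimum at $j$, then $|j|>K$ and
$$0\le-g_j=(g*u)_j\le u_j\sum_lg_l<0.$$
Hence $u\ge0$. For $0<|j|\le K$, we obtain $a_j/v=g_j+\sum_{|l|>K}g_{j-l}u_l\le0$. Finally, $p(0)f_1(0)/v=1+\sum_ju_j>0$. ∎

### A.4 Proof of Theorem 3.3

The correlation matrix of $(y_{-K},\dots,y_K)$ is $\mathbf 1\mathbf 1^\top-h^sW_h$, where $W_h\to W=(|i-j|^s)$. Let $\tilde a=h^sa/v$ and $\mu=p(0)/v$. With $\delta_0$ the central basis vector, (2) becomes
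$$-W_h\tilde a+\mu\mathbf 1=\delta_0,\qquad\mathbf 1^\top\tilde a=h^s\mu.$$
Since $B$ is positive definite, $W$ is negative definite on vectors with sum zero. The limiting system is therefore invertible, and $(\tilde a,\mu)$ converges to the solution of
$$-Wa^*+\mu^*\mathbf 1=\delta_0,\qquad\mathbf 1^\top a^*=0.\tag{9}$$
Multiplying by the vector $w$ of (5), reindexed by $\{-K,\dots,K\}$, gives $\mu^*=\kappa_{K,K}$. This proves (4). Multiplying by $a^*$ gives $a_0^*=-a^{*\top}Wa^*>0$. Thus $v\sim h^s/a_0^*$, and the weights $\lambda_j$ converge. We write
$$p(\omega)=p(0)+(1-\cos\omega)\,q_n(\omega),\qquad q_n(\omega)=\sum_j\lambda_j\frac{1-\cos j\omega}{1-\cos\omega},$$
where $q_n$ converges uniformly. We also recall that the Toeplitz matrix of order $N=n-2K$ with symbol $1-\cos\omega$ has smallest eigenvalue
$$1-\cos\frac{\pi}{N+1}\sim\frac{\pi^2}{2n^2}.\tag{10}$$

(i) The limit $a^*$ depends only on $K$ and $s$. A rescaled Matérn function with $\nu=s/2$ satisfies Condition 3.1, so Section A.3 gives $a_j^*\le0$ for $j\ne0$.

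We claim that $a_1^*<0$. For $K=1$, we have $a_1^*=-a_0^*/2$. For $K\ge2$, second differences in (9) give $\sum_ja_j^*\rho_j=1$ and $\sum_ja_j^*\rho_{1-j}=-1/2$. The first identity implies $a_0^*\le1$. The second then implies $a_1^*\le-1/2+|\rho_1|<0$.

Hence $q_n\asymp1$. By (4) and Proposition 3.2, $p(\omega)\asymp h^s+\omega^2$ on $[-\pi,\pi]$. So $p>0$ and $v\int_{-\pi}^\pi d\omega/p\asymp h^{s/2}$. The sequence in the statement has precision matrix $(a_{i-j}/(\sigma^2v))$, so its full conditionals are (1).

(ii) By (4) and Proposition 3.2, $p\le-ch^s+C(1-\cos\omega)$. By (3) and (10), the smallest eigenvalue of $Q_{I_n}$ is at most $-ch^s+Cn^{-2}$, which is negative for large $n$.

(iii) The solution of (9) is $a_0^*=1$ and $a_{\pm1}^*=-1/2$, with all other entries zero. Thus $q_n\to1$. Equation (2) at $i=K$ gives $p(0)(1-hK)-\tau h^2+o(h^2)=0$. By (10), the smallest eigenvalue of $Q_{I_n}$ is $(\tau\alpha^2+\pi^2/2+o(1))/n^2$. ∎

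### A.5 Proof of Theorem 4.1(ii)

In the Matérn case, the spectral density of $(y_i)$ is proportional to
$$f(\omega)=\sum_{l\in\mathbb Z^d}(h^2+|\omega+2\pi l|^2)^{-\beta}.$$
By (2), a positive multiple $\bar p$ of $p$ satisfies
$$\int_{\mathbb T}(\bar pf-1)e^{\mathrm ij\cdot\omega}d\omega=0,\qquad|j|\le K.\tag{11}$$
So $\bar p$ is the orthogonal projection of $1/f$, in $L^2(f\,d\omega)$, on the trigonometric polynomials with frequencies $|j|\le K$. This holds for every $\beta$.

*Any dimension.* Let $\beta$ be an integer. Write $1/f=\theta/(1+\theta f^*)$, where $\theta=(h^2+\omega\cdot\omega)^\beta$ and $f^*$ is the sum over $l\ne0$. This shows that $1/f$ is holomorphic and bounded on a complex neighborhood of $\mathbb T$, uniformly in $h\le1$. Its partial Fourier sum $\tilde p$ over $|j|\le K$ therefore satisfies $|1/f-\tilde p|\le Ce^{-cK}$.

Since $c\le f\le Ch^{-2\beta}$, the projection property gives $\|\bar p-\tilde p\|_{L^2(d\omega)}\le Ch^{-\beta}e^{-cK}$. Hence
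$$\bar p\ge ch^{2\beta}-CK^{d/2}h^{-\beta}e^{-cK},$$
which is positive for $K\ge C\log(2/h)$.

*Dimension one: an exact formula.* Let $z=e^{\mathrm i\omega}$ and $A(z)=(1-e^{-h}z)^\beta$. Differentiate the identity
$$\sum_l\frac1{h^2+(\omega+2\pi l)^2}=\frac{\sinh h}{2h(\cosh h-\cos\omega)}$$
$\beta-1$ times with respect to $h^2$. This gives $f=E_h(z)/|A(z)|^2$, where $E_h=E_0+O(h)$ is a symmetric Laurent polynomial of degree at most $\beta-1$. For small $h$, it has simple zeros $z_1,\dots,z_{\beta-1}$ in $(-1,0)$, within $O(h)$ of those of $E_0$. We label them so that $z_1\to-\zeta$.

The function $|A|^2(\bar pf-1)$ is an even trigonometric polynomial of degree at most $K+\beta-1$. By (11), it is orthogonal in $L^2(|A|^{-2}d\omega)$ to those of degree at most $K$. This orthogonal complement has dimension $\beta-1$. It contains the functions $|A|^2\operatorname{Re}(z^l/A)$ for $K<l<K+\beta$, and these are independent, because $z^l/A$ has lowest frequency $l$. Thus
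$$\bar pf=1+2\operatorname{Re}\big(z^{K+1}V(z)/A(z)\big)\tag{12}$$
for a real polynomial $V$ of degree at most $\beta-2$. Viewing (12) as an identity between rational functions and evaluating it at $z_j$ gives
$$\frac{V(1/z_j)}{A(1/z_j)}+z_j^{2K+2}\frac{V(z_j)}{A(z_j)}=-z_j^{K+1},\qquad1\le j\le\beta-1.\tag{13}$$
When $K\to\infty$ and $h\to0$, this is a vanishing perturbation of a Lagrange interpolation problem. Hence $V/z_1^{K+1}$ tends to a non-zero polynomial $V^*$ that vanishes at $\beta-2$ negative points. In particular, $V^*(1)\ne0$.

*Dimension one: the threshold.* It suffices to consider sequences along which $K-K^*\to\pm\infty$.

Let $K-K^*\to+\infty$. By the first part, we may assume $K\le C\log(2/h)$. Then $h\to0$ and $|z_1|^K\sim\zeta^K=o(h^\beta)$. Since $|A|\ge ch^\beta$, (12) is eventually positive.

Let $K-K^*\to-\infty$, so that $Kh\to0$. If $K\to\infty$, then (12) at $\omega=h\eta$ equals
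$$1+2z_1^{K+1}h^{-\beta}\big(V^*(1)\operatorname{Re}(1-\mathrm i\eta)^{-\beta}+o(1)\big).$$
Here $|z_1|^Kh^{-\beta}\to\infty$, and the real part takes both signs because $\beta\ge2$. So $p$ eventually takes negative values.

Finally, suppose that $K$ is constant and $p\ge0$ along a subsequence. Then (12) is non-negative with mean one, so the Taylor coefficients of $V/A$ are bounded by one. By (13), the norm of $V$ stays away from zero. Normalizing $V$ and passing to a limit, we obtain $V_0\ne0$ of degree at most $\beta-2$ such that $V_0(z)/(1-z)^\beta$ has bounded Taylor coefficients. This is impossible, since this function has a pole of order at least two at $z=1$. ∎

### A.6 Rescaling and technical lemmas

Let $\epsilon=Kh$ and $\Omega=K\mathbb T$, and set
$$F(\xi)=K^{-2\beta}f(\xi/K),\qquad G=1/F,\qquad P(\xi)=K^{2\beta}\bar p(\xi/K).$$
Let $\mathcal T$ be the space of real $2\pi K\mathbb Z^d$-periodic trigonometric polynomials with frequencies in the closed unit ball. By (11), $P$ is the projection of $G$ on $\mathcal T$ in $L^2(\Omega,F\,d\xi)$.

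Let $\|\xi\|$ be the distance from $\xi$ to $2\pi K\mathbb Z^d$, and let $\langle\xi\rangle=1+\epsilon+\|\xi\|$. On $\Omega$, we have $F=(\epsilon^2+|\xi|^2)^{-\beta}+O(K^{-2\beta})$. Since $\epsilon\le K$, termwise differentiation and the quotient rule give
$$G\asymp(\epsilon+\|\xi\|)^{2\beta},\qquad|\partial^\mu G|\le C_\mu(\epsilon+\|\xi\|)^{2\beta-|\mu|}.\tag{14}$$

The *spectrum* of a function is the support of its Fourier transform. For a Schwartz function $u$, let $u^\circ=\sum_lu(\cdot+2\pi Kl)$. Its frequencies lie in the spectrum of $u$. Both $u^\circ$ and $\nabla u^\circ$ decay faster than any power of $1+\|\xi\|$, uniformly in $K$. Moreover, $u^\circ\to u$ locally uniformly as $K\to\infty$.

**Lemma A.1.** *For all $K\ge1$ and $h\le1$,*
$$\int_\Omega(G-P)^2F\le C,\qquad|G-P|\le C\langle\xi\rangle^\beta,\qquad|\partial^\mu P|\le C_\mu\langle\xi\rangle^{2\beta}.$$

*Proof.* Fix an integer $M\ge2\beta+d$. Let $\psi$ be a real Schwartz function whose Fourier transform equals one near the origin and is supported in the ball of radius $1/2$.

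Suppose $\langle\xi\rangle\ge2$. Then $G(\xi-\eta)$ differs from the Taylor polynomial of degree $M-1$ at $\xi$ by at most $C\langle\xi\rangle^{2\beta-M}|\eta|^M$. For $|\eta|\le\langle\xi\rangle/4$, this is Taylor's formula with (14). For larger $\eta$, each term separately satisfies the bound. Since the moments of $\psi$ of positive order vanish,
$$|G-G*\psi|\le C\langle\xi\rangle^{-d}.$$
This bound is immediate when $\langle\xi\rangle<2$.

If $\epsilon\ge1$, set $\tilde P=G*\psi$. If $\epsilon<1$, take a Schwartz function $u\ge0$ with $u(0)=1$ and spectrum in the ball of radius $1/(2M)$, and set
$$\tilde P=(G*\psi)\big(1-u^\circ/u^\circ(0)\big)^M.$$
In both cases, $\tilde P\in\mathcal T$ and $|G-\tilde P|\le C\langle\xi\rangle^{-d}$. If $\epsilon<1$ and $\|\xi\|<1$, then $|\tilde P|\le C\|\xi\|^M\le CG$, so $(G-\tilde P)^2F\le C$. Otherwise $F\le C$. Hence $\int_\Omega(G-\tilde P)^2F\le C$. By Pythagoras' theorem, the same bound holds for $G-P$ and for $U=P-\tilde P$.

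By the Cauchy–Schwarz inequality, the integral of $|U|$ over the unit ball centered at $\xi$ is at most $C\langle\xi\rangle^\beta$. Let $\psi_1$ be a Schwartz function whose Fourier transform equals one on the unit ball. Since $U=U*\psi_1$ and $\langle\xi-\eta\rangle\le\langle\xi\rangle(1+|\eta|)$, we get $|U|\le C\langle\xi\rangle^\beta$. This proves the second bound. The third follows from $\partial^\mu P=P*\partial^\mu\psi_1$. ∎

In the next two lemmas, $\beta>1$ is not an integer, and we consider a sequence with $K\to\infty$ and $\epsilon\to0$. By Lemma A.1, we may pass to a subsequence along which $P\to P_\infty$ locally uniformly, together with all derivatives. Set
$$r=\lfloor\nu/2\rfloor+1,\qquad\gamma=\beta-r>0,\qquad\ell=2r-\nu-1\in(-1,1],\qquad\mathcal J(x)=x^{-\ell}J_\ell(x),$$
where $J_\ell$ is the Bessel function. We use three classical facts [19, 21].

- The function $\mathcal J$ is even and entire, $\mathcal J(0)>0$, and $|\mathcal J(x)|\le C(1+|x|)^{-\ell-1/2}e^{|\operatorname{Im}x|}$.
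- The Hankel transform $\mathcal H\varphi(t)=\int_0^\infty\varphi(x)\mathcal J(tx)x^{2\ell+1}dx$ is a unitary involution of $L^2(t^{2\ell+1}dt)$.
- For $-\ell-1<\mu<1/2$, Weber's improper integral is
$$\int_0^\infty t^\mu J_\ell(t)\,dt=2^\mu\,\frac{\Gamma((\ell+\mu+1)/2)}{\Gamma((\ell-\mu+1)/2)}.\tag{15}$$

**Lemma A.2.** *The mean of $P_\infty$ on the sphere of radius $t$ is $t^{2r}q(t)$, where $q$ is even and entire. For $t\ge0$,*
$$\Delta(t):=t^{2\gamma}-q(t)=c_*\int_1^\infty x^{-2\gamma-1}\mathcal J(tx)\,dx,\qquad c_*=2^{2\gamma+\ell+1}\frac{\Gamma(r+d/2)}{\Gamma(-\gamma)}.\tag{16}$$
*In particular, $q(0)=-c_*\mathcal J(0)/(2\gamma)\ne0$.*

*Proof.* The function $P_\infty$ has polynomial growth and spectrum in the unit ball, and so does its rotation average. By the Paley–Wiener theorem, its spherical mean $\bar P(t)$ is even, entire and $O((1+|t|)^Ce^{|\operatorname{Im}t|})$. By Lemma A.1, Fatou's lemma and Jensen's inequality,
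$$\int_0^\infty(t^{2\beta}-\bar P(t))^2\,t^{-1-2\nu}dt<\infty.$$
Integrability at zero forces $\bar P=t^{2r}q$ with $q$ entire. Then $\Delta\in L^2(t^{2\ell+1}dt)$, and we compute $\mathcal H\Delta$.

*On $(0,1)$.* Let $S(\xi)=4K^2\sum_{i=1}^d\sin^2(\xi_i/(2K))$, so that $S\le|\xi|^2$. Let $u$ be a real radial Schwartz function with spectrum in the open unit ball. For large $K$, we have $S^ru^\circ\in\mathcal T$, so $\int_\Omega(G-P)S^ru^\circ F=0$.

Since $2r>\nu$, dominated convergence gives $S^ru^\circ\sqrt F\,\mathbf 1_\Omega\to|\xi|^{2r-\beta}u$ in $L^2$. The functions $(G-P)\sqrt F\,\mathbf 1_\Omega$ are bounded in $L^2$ and converge almost everywhere, hence weakly. In the limit,
$$\int_0^\infty\Delta(t)u(t)t^{2\ell+1}dt=0.$$

Let $\varphi\in C_c^\infty(0,x_0)$ be real. Integration by parts with Bessel's equation shows that $\mathcal H\varphi$ is even, entire and $O((1+|t|)^{-M}e^{x_0|\operatorname{Im}t|})$ for every $M$. If $x_0<1$, the Paley–Wiener theorem allows us to take $u(\xi)=\mathcal H\varphi(|\xi|)$. Thus $\mathcal H\Delta=0$ on $(0,1)$.

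*On $(1,\infty)$.* Let $\varphi\in C_c^\infty(1,\infty)$. With $H_\ell^{(1)}$ the Hankel function, define, for $0\le\arg t\le\pi$,
$$\Psi(t)=t^{\ell+1}\int\varphi(x)H_\ell^{(1)}(tx)x^{\ell+1}dx.$$
The identity $H_\ell^{(1)}(e^{\mathrm i\pi}x)=-e^{-\mathrm i\pi\ell}H_\ell^{(2)}(x)$ gives $\Psi(t)+\Psi(-t)=2t^{2\ell+1}\mathcal H\varphi(t)$ for $t>0$. The function $\Psi$ is holomorphic in the upper half-plane and is $O(|t|^{-1+c})$ at zero. By the same integration by parts, it is $O(|t|^{-M}e^{-\operatorname{Im}t})$ at infinity for every $M$. Cauchy's theorem yields
$$\int_0^\infty q\,\mathcal H\varphi\,t^{2\ell+1}dt=\frac12\int_{\mathbb R}q\Psi=0.$$
Next, we have
$$\int_0^\infty t^{2\gamma}\,\mathcal H\varphi\,t^{2\ell+1}dt=2^{2\gamma+\ell+1}\frac{\Gamma(\gamma+\ell+1)}{\Gamma(-\gamma)}\int\varphi(x)x^{-2\gamma-1}dx.$$
Indeed, regard $\gamma$ as a free parameter. The identity follows from (15) when $\gamma$ is slightly above $-\ell-1$, and both sides are analytic for $\gamma>-\ell-1$.

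Since $\gamma+\ell+1=r+d/2$, we conclude that $\mathcal H\Delta(x)=c_*x^{-2\gamma-2\ell-2}\mathbf 1_{x>1}$. Inversion gives (16) almost everywhere. The integral in (16) converges absolutely and locally uniformly in $t\ge0$, because $\gamma>0$ and $2\gamma+\ell+1/2=\nu+d-1/2>0$. So (16) holds everywhere. ∎

**Lemma A.3.** *Along a further subsequence, one of the following holds.*

*(a) $P_\infty(\xi_0)<0$ for some $\xi_0$.*

*(b) $\nu<1$ and $P(0)\le-c\,\epsilon^{2\nu}$.*

*(c) $\nu\ge1$, and there are numbers $\Lambda>0$ and a point $|\eta_0|\le C$ such that $\Pi_n(\eta)=P(\epsilon\eta)/\Lambda$ satisfies $\Pi_n(\eta_0)\le-c$ and $|\nabla\Pi_n(\eta)|\le C(1+|\eta|)^{2r+2\beta}$. Here $c$ and $C$ depend only on $\nu$ and $d$.*

*Proof.* Assume that (a) fails. By Lemma A.2, $q(0)>0$ and $c_*<0$. Let $u$ be a real radial Schwartz function with $u(0)=1$ and spectrum in the unit ball. By (11),
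$$\int_\Omega PFu^\circ=\int_{\mathbb R^d}u.\tag{17}$$
Write $f_0(\eta)=(1+|\eta|^2)^{-\beta}$. On $\Omega/\epsilon$, the function $\epsilon^{2\beta}F(\epsilon\eta)$ is at most $Cf_0(\eta)$ and converges to $f_0(\eta)$.

*Case $\nu<1$.* Here $r=1$, $\ell=1-\nu$ and $P_\infty(0)=0$. We have $\epsilon^{2\nu}\int_\Omega Fu^\circ\to\int f_0$. Since $P$ is even, $|P-P(0)|F\le C|\xi|^{2-2\beta}$ near zero, and this bound is integrable. By (17), dominated convergence and (16), $P(0)\int_\Omega Fu^\circ$ converges to a positive multiple of
$$\int_0^\infty\Delta(t)u(t)t^{2\ell-1}dt=c_*\int_1^\infty x^{-2\gamma-2\ell-1}\int_0^\infty t^{\ell-1}J_\ell(t)u(t/x)\,dt\,dx.$$
By (15) and an integration by parts, the inner integral tends to $2^{\ell-1}\Gamma(\ell)>0$ as $x\to\infty$. After replacing $u$ by $u(\delta\,\cdot)$ with $\delta$ small, it is positive for all $x\ge1$. The limit is then negative, which proves (b).

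*Case $\nu\ge1$.* Here $r\le\nu$. Let $T$ be the Taylor polynomial of $P$ at zero of degree $2r$, and let $T_1$ be its homogeneous part of degree $2r$. Let $\Lambda$ be the largest modulus of a coefficient of $T(\epsilon\,\cdot)$. The mean of $T_1$ on the unit sphere tends to $q(0)>0$, so $\Lambda\ge c\,\epsilon^{2r}$.

Along a subsequence, $T(\epsilon\,\cdot)/\Lambda$ tends to a polynomial $\Pi$ whose largest coefficient has modulus one. Taylor's formula and Lemma A.1 give $\Pi_n\to\Pi$, the gradient bound in (c), and
$$|\Pi_n(\eta)|\le C(1+|\eta|)^{2r}(1+|\epsilon\eta|)^{2\beta+1}.$$
We claim that
$$\deg\Pi<2\nu\qquad\text{and}\qquad\int\Pi f_0\le0.\tag{18}$$

If $r<\nu$, multiply (17) by $\epsilon^{2\nu}/\Lambda$, which tends to zero, and set $\xi=\epsilon\eta$. Dominated convergence gives $\int\Pi f_0=0$.

If $r=\nu$, then $\int_\Omega(P-T)Fu^\circ$ is bounded, whereas
$$\int_\Omega T_1Fu^\circ\ge c\int_0^1t^{2\beta-1}(\epsilon^2+t^2)^{-\beta}dt-C\longrightarrow+\infty.$$
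By (17), $\int_\Omega(T-T_1)Fu^\circ\to-\infty$. This integral equals $\Lambda\epsilon^{-2r}(\int\Pi_0f_0+o(1))$, where $\Pi_0$ is the part of $\Pi$ of degree less than $2r$. Hence $\int\Pi_0f_0\le0$ and $\Lambda\epsilon^{-2r}\to\infty$. As the coefficients of $T_1$ are bounded, $\Pi=\Pi_0$. This proves (18).

The polynomials that satisfy (18) and whose largest coefficient has modulus one form a compact set, which depends only on $\nu$ and $d$. Each of them is negative somewhere. By compactness, each is at most $-2c$ at some point of a fixed ball. This proves (c). ∎

### A.7 Proof of Theorem 4.1(iii)

For $\epsilon\ge1$, (14) and Lemma A.1 give $P\ge c\langle\xi\rangle^{2\beta}-C\langle\xi\rangle^\beta$. This is positive once $\epsilon$ exceeds a constant.

If the second assertion were false, there would be a sequence with $K\to\infty$, $\epsilon\to0$ and $P\ge0$. This contradicts Lemma A.3. ∎

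### A.8 Proof of Theorem 4.2

Fix $\alpha$, and suppose that $Q_{I_n}$ is positive semi-definite along a sequence with $K\to\infty$ and $K/n\to0$. Then $\epsilon=\alpha K/n\to0$.

Fix a real non-zero $\varphi\in C_c^\infty((0,1)^d)$. For large $n$, the vector $x_j=\varphi(j/n)e^{\mathrm ij\cdot\xi_0/K}$ is supported in $I_n$. By (3), $x^*Q_{I_n}x$ has the sign of
$$\mathbb E\,P(\xi_0+\epsilon X/\alpha),\tag{19}$$
where $X$ has a density on $n\mathbb T$ proportional to $|\sum_j\varphi(j/n)e^{-\mathrm ij\cdot\eta/n}|^2$. By Poisson's formula, each moment of $X$ is bounded as $n\to\infty$, by a constant that depends only on $\varphi$ and on the order of the moment. We apply Lemma A.3, together with the derivative bounds of Lemma A.1.

- In case (a), (19) tends to $P_\infty(\xi_0)<0$.
- In case (b), take $\xi_0=0$. Then (19) is at most $-c\,\epsilon^{2\nu}+O(\epsilon^2)$, which is eventually negative.
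- In case (c), take $\xi_0=\epsilon\eta_0$. For $\alpha\ge1$, (19) is at most $\Lambda(-c+C/\alpha)$. This is negative once $\alpha$ exceeds a constant $\alpha_0(\nu,d)$.

Each case gives a contradiction, and only the last one, where $\nu\ge1$, restricts $\alpha$. ∎

### A.9 Proof of Proposition 4.3

It suffices to argue along subsequences. Here $r=1$, $0<\gamma<1$, $\ell>-1/2$, $c_*<0$ and $P_\infty(\xi)=\xi^2q(\xi)$. By (16),
$$q(t)-q(0)=t^{2\gamma}-c_*\Big(\int_0^\infty-\int_0^1\Big)x^{-2\gamma-1}\big(\mathcal J(tx)-\mathcal J(0)\big)dx.$$
The integral over $(0,\infty)$ is a multiple of $t^{2\gamma}$. It must cancel the first term, because the other terms are entire. Poisson's integral formula gives $\mathcal J\le\mathcal J(0)$ on $\mathbb R$. Hence $q\ge q(0)>0$.

Write $P=P(0)+Sq_n$, with $S$ as in the proof of Lemma A.2. Then $q_n\to q$ locally uniformly. By Lemma A.1, $q_n(\xi)\ge c|\xi|^{2\beta-2}$ for $\xi\in\Omega$ with $|\xi|\ge C$. Therefore $\min q_n\to q(0)$.

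Since $r<\nu$, the proof of Lemma A.3 gives $\int\Pi f_0=0$. Now $T(\epsilon\eta)=P(0)+q_n(0)\epsilon^2\eta^2$ and $\int\eta^2f_0/\int f_0=1/(2\nu-2)$. It follows that
$$P(0)\sim-\frac{q(0)\,\epsilon^2}{2\nu-2}.$$

The Toeplitz matrix of order $n-2K$ with symbol $P(K\omega)$ is a positive multiple of $Q_{I_n}$. By (10), its smallest eigenvalue is at least
$$q(0)\,\epsilon^2\Big(\frac{\pi^2}{\alpha^2}-\frac1{2\nu-2}+o(1)\Big).$$
This proves the first assertion.

For the second, note that (19) with $\xi_0=0$ equals
$$q(0)\,\epsilon^2\Big(\frac{\mathbb E X^2}{\alpha^2}-\frac1{2\nu-2}+o(1)\Big).$$
Moreover, $\mathbb EX^2\to\int\varphi'^2/\int\varphi^2$, and $\varphi$ can be chosen to make this ratio arbitrarily close to $\pi^2$. ∎
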